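# Accelerated Hybrid Primal-dual Optimization for Asynchronous Broadcast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $m$ agents that wake up at random, take a gradient or a Newton step, and broadcast to their neighbors, in order to minimize a sum of strongly convex functions plus a shared nonsmooth regularizer. Li, Voulgaris and Freris state a linear rate for this model, equal to a synchronous rate times the smallest activation probability $p$. We give a hybrid primal-dual method whose rate is of order $p\min\{1,\sqrt{\lambda_2/(\omega\kappa)}\}$ on every connected graph. Here $\kappa$ is the condition number, $\lambda_2$ is the algebraic connectivity of the unweighted graph, and $\omega$ measures how many neighbors of an agent transmit together. Under Poisson clocks $\omega=1$, and for large $\kappa$ the rate exceeds $p$ times the accelerated synchronous rate by a factor of the order of the square root of the maximum degree. On dense expanders the method needs $O((m+\sqrt{m\kappa})\log(\kappa/\varepsilon))$ local updates and broadcasts in total, where earlier accelerated asynchronous bounds scale as $m\sqrt\kappa$. The rate is minimax optimal among span methods, including those that use Hessians.

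## I. INTRODUCTION

The devices in a large network seldom share a clock, and they differ in how much computation they can afford. A method for such a network should let each device act when it is ready and choose its own type of update. We ask how fast such a method can be for the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \Big\{\sum_{i=1}^m f_i(x)+g(x)\Big\}.\tag{1}$$

The function $f_i$ is private to agent $i$, is $m_f$-strongly convex, and has an $M_f$-Lipschitz gradient. The regularizer $g$ is convex and known to all agents. We write $\kappa=M_f/m_f$, and we omit logarithmic factors in the following discussion.

Synchronous first order methods are well understood when $g=0$. If the gossip matrix has extreme nonzero eigenvalues $\lambda_2$ and $\lambda_{\max}$, the optimal worst-case number of rounds is of order $\sqrt{\kappa\lambda_{\max}/\lambda_2}$ [2], [3]. Acceleration has also been obtained with random pairwise communication [4]–[6] and with tokens [7]. For problem (1), the bounds in these works are of order at least $m\sqrt\kappa$ oracle calls on every graph.

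Centralized incremental methods need only $m+\sqrt{m\kappa}$ oracle calls [8], [9], which is optimal [10]. Agents on a complete graph can imitate them, since everyone hears every broadcast. On general graphs, the method of [11] saves oracle calls by sampling across agents, but it communicates in synchronous rounds. The method of [12] combines sampled agents with variance reduction across the network and allows broadcasts, but it is not accelerated.

Hybrid methods let each agent choose between gradient and Newton updates. DISH [13] does so synchronously. The closest work to ours is HIPPO, due to Li, Voulgaris and Freris [1], along with the related DRUID family [14]. Theorem 1 of [1] states a contraction factor $1-p\,\eta_{\rm H}/(1+\eta_{\rm H})$ in expectation, where $\eta_{\rm H}$ is a synchronous rate. We show that no guarantee of this form can have a rate above $O(p/\sqrt\kappa)$. We pass this limit by exploiting the fact that a single broadcast moves the iterates of a whole neighborhood.

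**Contributions**:

- We propose a Hybrid Accelerated bRoadcast Primal-dual method (HARP). Only active agents query their objectives or transmit. Agents may switch freely between gradient and safeguarded Newton updates, and no global counter is used.
- We prove the contraction factor $1-\frac{p}{1100}\min\{\frac1{20},\sqrt{\lambda_2/(\omega\kappa)}\}$, for activations that may be correlated and may depend on the past (Theorem 1). Up to an absolute constant, this is never worse than the rate stated in [1]. On dense expanders with Poisson clocks and $\kappa\ge m$, it is better by a factor of order at least $m^{3/2}$. To our knowledge, it is the first accelerated guarantee below $m\sqrt\kappa$ activations for asynchronous broadcast on general expanders.
- We prove matching lower bounds for span methods, even with Hessians, proximal oracles and unlimited message length (Theorem 2).

HARP is a new iteration. Remark 1 explains why that of [1] must be changed, and Remark 3 lists what HARP requires in return.

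**Notation**: Subscripts index agents or edges, superscripts index rounds, and $[m]=\{1,\dots,m\}$. Dropping the subscript of a network variable stacks its blocks into one column. Norms are Euclidean, $\|x\|_P^2=\langle x,Px\rangle$ for $P\succeq0$, and $B^\dagger$ is the pseudoinverse of $B$.

## II. PRELIMINARIES

### A. Proximal operator

For a proper closed convex function $R$ and $s>0$, let

$$\mathbf{prox}_{sR}(x)=\underset{\theta}{\operatorname{argmin}}\Big\{R(\theta)+\tfrac1{2s}\|\theta-x\|^2\Big\}.\tag{2}$$

This map is nonexpansive, and $\theta=\mathbf{prox}_{sR}(x)$ if and only if $(x-\theta)/s\in\partial R(\theta)$. We move the strong convexity into the regularizer by setting

$$h_i=f_i-\tfrac{m_f}2\|\cdot\|^2,\qquad R=\tfrac1m g+\tfrac{m_f}2\|\cdot\|^2.\tag{3}$$

Each $h_i$ is convex with an $M_f$-Lipschitz gradient. Evaluating $\mathbf{prox}_{sR}$ costs one proximal step on $g$ at a rescaled point.

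### B. Problem formulation

Let $x^\star$ solve (1), let $\beta=1/(4M_f)$, and define

$$\begin{gathered}y_i^\star=\nabla h_i(x^\star),\qquad v^\star=-\tfrac1m\textstyle\sum_i y_i^\star,\qquad z^\star=x^\star+\beta v^\star,\\ G_i^\star=v^\star+y_i^\star,\qquad w_i^\star=v^\star-y_i^\star.\end{gathered}\tag{4}$$

Then $\sum_iG_i^\star=0$. Optimality gives $v^\star\in\partial R(x^\star)$, and hence $x^\star=\mathbf{prox}_{\beta R}(z^\star)$. The agents will seek consensus on $z^\star$, and we use the same symbol for its $m$-fold stack. This change of variable is Robinson's normal map [17]. Decentralized methods that average a variable before the proximal step appear in [18], [19].

The network is a connected undirected graph on $[m]$, $m\ge2$, with neighbor sets $\mathcal N_i$ and maximum degree $d_{\max}$. Let $\widehat L$ be its unweighted Laplacian, with second smallest eigenvalue $\lambda_2$. Given the parameter $\omega\ge1$ of Assumption 3 below, put $\pi_{ii}=1$, $\pi_{ij}=1/\omega$ for neighbors, and $\pi_{ij}=0$ otherwise. Define

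$$L=\tfrac1\omega\widehat L\otimes I_d,\qquad \nu=\frac{\lambda_2}\omega,\qquad \delta_i=\sum_j\pi_{ij}=1+\frac{|\mathcal N_i|}\omega,\qquad D=\operatorname{diag}(\delta_i)\otimes I_d.$$

Multipliers are placed on a subset of the edges, called *dual edges*. A dual edge $k=(j,i)$ has a weight $b_k>0$, and its first endpoint $j$, chosen arbitrarily, is its *owner*. Define $B$ by $(Bz)_k=b_k(z_j-z_i)$. We require

$$\tfrac19L\preceq B^\top B\preceq L.\tag{5}$$

One valid choice takes all edges, with $b_k^2=1/\omega$. A sparser choice follows from [20, Theorem 1.1] with parameter 4: every weighted graph on $m$ vertices has a reweighted subgraph with at most $4(m-1)$ edges whose Laplacian lies between one and nine times the original.

### C. Primal-dual algorithms

When $g=0$, an active agent in HIPPO [1, Algorithm 1] performs

$$\begin{aligned}x_i^+&=x_i-H_i^{-1}\Big(\nabla f_i(x_i)+\phi_i+\tfrac{\mu_z}2\textstyle\sum_{j\in\mathcal N_i}(x_i-x_j)\Big),\\ \phi_i^+&=\phi_i+\tfrac{\mu_z}2\textstyle\sum_{j\in\mathcal N_i}(x_i^+-x_j^+).\end{aligned}\tag{6}$$

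For a gradient update, $H_i=(\mu_z|\mathcal N_i|+\mu_\theta 1_{\{i=l\}}+\epsilon)I$, where $l$ is an arbitrary agent assigned to the regularizer. A Newton update adds $\nabla^2f_i(x_i)$ to $H_i$.

The coefficient $\eta_{\rm H}$ in [1, eq. (24)] is a minimum of five terms. The product of the first and third is at most $\sigma^+_{\min}/(\kappa\sigma^{L_u}_{\max})$. Here $\sigma_{\max}^{L_u}\ge d_{\max}$ is the largest eigenvalue of the signless Laplacian, and $\sigma^+_{\min}$ is the smallest eigenvalue of $\widehat L$ after adding 1 to its $l$-th diagonal entry. Interlacing and the all-ones test vector give $\sigma^+_{\min}\le\min\{\lambda_2,1/m\}$. Thus, for every tuning,

$$\eta_{\rm H}\le\min\Bigg\{\frac12,\sqrt{\frac{\min\{\lambda_2,1/m\}}{d_{\max}\,\kappa}}\Bigg\}.\tag{7}$$

*Remark 1:* Under partial activation, (6) does not preserve $\sum_i\phi_i=0$, and it can stop at a wrong point. Take two adjacent agents using gradient updates, with $l=1$, $\mu_z=2\mu_\theta=2$, any $\epsilon>0$, and

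$$f_1(x)=\tfrac{2+\epsilon}2x^2-(3+\epsilon)x,\qquad f_2(x)=\tfrac{1+\epsilon}2x^2-(1+\epsilon)x.$$

Starting from zero, activate agent 1 and then agent 2. The result is $x=(1,1)$ and $\phi=(1,0)$, which no later update changes, although $x^\star=(4+2\epsilon)/(3+2\epsilon)\neq1$. If one uniformly chosen agent acts per round, this event has probability $1/4$. Corollary 1 of [1] therefore does not hold as printed. We use (7) as a benchmark and rely on no result of [1].

## III. ALGORITHMIC DEVELOPMENT

HARP uses the parameters

$$\eta=\min\Big\{\frac1{20},\sqrt{\frac\nu\kappa}\Big\},\qquad \tau=\frac\eta{1+\eta},\qquad \gamma=\frac\eta{16m_f},\qquad \gamma_i=\frac\gamma{\delta_i}.\tag{8}$$

Agent $i$ stores a consensus variable $z_i$ and two private vectors $u_i,w_i$. Each dual edge has a *published* multiplier $\alpha_k$, known to both endpoints, and a *working* multiplier $\hat\alpha_k$, known to its owner. We set $\phi=B^\top\alpha/(100\gamma)$. Agent $i$ can evaluate $\phi_i$, and $\sum_i\phi_i=0$ holds under any activation pattern.

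An active agent $i$ first computes

$$\begin{aligned}r&=z_i-\gamma_i\phi_i,&\theta&=\mathbf{prox}_{(2\gamma_i+\beta)R}(r+\gamma_iw_i),\\ v&=\frac{r+\gamma_iw_i-\theta}{2\gamma_i+\beta},&c&=r-\gamma_iw_i-\beta v.\end{aligned}\tag{9}$$

It then obtains a gradient $y$ of $h_i$ and a new vector $u_i^+$ by one of the schemes of Section III-A. Finally, it sets

$$G_i=v+y,\qquad \hat z_i=r-\gamma_iG_i,\qquad w_i^+=v-y.\tag{10}$$

Throughout, we write $\xi=c-2\gamma_iy$.

**Lemma 1.** *The parameters satisfy $16\gamma_iM_f\eta\le1$. Moreover, $v\in\partial R(\theta)$, and for any choice of $y$,*

$$\hat z_i=\tfrac12(\theta+\xi)+\beta v,\qquad \theta-\xi=2\gamma_i(w_i-w_i^+).\tag{11}$$

*Proof*: In the Appendix.

### A. Hybrid updating

The ideal choice is $y=\nabla h_i(x)$, where $x$ solves

$$x+2\gamma_i\nabla h_i(x)=c.\tag{12}$$

This is a long implicit step, as in Point-SAGA [9]. We offer two substitutes for it, neither of which has an inner loop.

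A *gradient update* takes

$$u_i^+=(1-\tau)u_i+\tau\big(c-2\gamma_i\nabla h_i(u_i)\big),\qquad y=\nabla h_i(u_i^+).\tag{13}$$

It costs one new gradient if $\nabla h_i(u_i)$ is stored. The idea of querying a slowly moving average comes from [8], [21].

A *Newton update* takes one undamped Newton step on (12), starting from $\theta$:

$$x=\theta-\big(I+2\gamma_i\nabla^2h_i(\theta)\big)^{-1}\big(\theta+2\gamma_i\nabla h_i(\theta)-c\big),\qquad y=\nabla h_i(x).\tag{14}$$

The step is accepted if it passes the following relative error test, which is in the style of [22]:

$$16\gamma_iM_f\|x-\xi\|^2\le\|\theta-\xi\|^2.\tag{15}$$

After an accepted step, the agent sets $u_i^+=x$ with probability $\tau$ and $u_i^+=u_i$ otherwise. This coin, borrowed from loopless variance reduction [23], is what permits arbitrary switching between the schemes. After a rejected step, the agent uses (13). Theorem 1 uses only (15), so the trial point $x$ may also come from a quasi-Newton step or any other local solver.

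### B. Operator description of the algorithm

Let $X_i=X_i^{t+1}\in\{0,1\}$ indicate that agent $i$ is active in round $t$. For each agent $j$ and each dual edge $k=(j,i)$, define

$$\zeta_j=\sum_i\pi_{ij}X_i(\hat z_i-z_j^t),\qquad \chi_k=b_k\big[X_j(\hat z_j-z_j^t)-X_i(\hat z_i-z_j^t)\big].\tag{16}$$

The network variables evolve by

$$z^{t+1}=z^t+\tfrac14\zeta,\qquad \hat\alpha^{t+1}=\hat\alpha^t+\chi,\qquad \alpha_k^{t+1}=\alpha_k^t+X_j(\hat\alpha_k^t-\alpha_k^t).\tag{17}$$

> **Algorithm 1: HARP**
>
> Set all variables to zero. In each round $t=0,1,\dots$:
>
> 1. Each active agent $i$ computes (9), performs a gradient or Newton update, computes (10), and stores $(u_i^+,w_i^+)$.
> 2. It broadcasts $\hat z_i$ and the values $\hat\alpha_k^t$ of the dual edges it owns. These values become the published multipliers.
> 3. Every agent adds the vectors it sent or received to its buffer, according to (16)–(17).
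>
> When an estimate is requested, agent $i$ returns $x_i^t=\mathbf{prox}_{\beta R}(z_i^t)$.

An inactive agent only forms linear combinations of received vectors, and it may postpone these until it wakes up. Each neighbor needs at most two vectors from a broadcast. With the sparse choice of $B$ and Assumption 3 below, a whole broadcast contains fewer than five vectors on average.

The update of $z$ is broadcast gossip [15], which was applied to optimization in [16]. It preserves the network average only in expectation. The multipliers make the limit exact, so $z$ needs no conservation law, and every neighbor can copy a fraction of the sender's step. The step $\gamma_i$ is thereby amplified by a factor of order $\delta_i$, which is the source of the gain.

## IV. ANALYSIS

We prove one inequality for the local update and one set of moment bounds for the network, and then combine them. Let $\mathcal F^t$ be the history before round $t$, and let $\mathbb E^t=\mathbb E[\,\cdot\mid\mathcal F^t]$. The scheme and trial point that each agent would use if activated may be any $\mathcal F^t$-measurable choice. Thus $\hat z_i$ and $G_i$ are defined and $\mathcal F^t$-measurable for all agents, although only active agents compute them. The coins of Section III-A are independent of $\mathcal F^t$ and $X^{t+1}$.

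**Assumption 1.** Each $f_i$ is $m_f$-strongly convex, with $m_f>0$, and has an $M_f$-Lipschitz gradient. Second derivatives are needed only to form (14).

**Assumption 2.** The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

**Assumption 3.** There are $p\in(0,1]$ and $\omega\ge1$ such that, in every round,

$$\mathbb E^t[X_i]=p,\qquad \mathbb E^t\Big[X_i\sum_{k\in\mathcal N_j}X_k\Big]\le p\,\omega\qquad\text{for all } j\in[m],\ i\in\mathcal N_j.\tag{18}$$

Thus $\omega$ bounds the expected number of broadcasts that $j$ hears, given that it hears $i$. Unequal probabilities reduce to this case by thinning. An agent that wakes up with conditional probability $p_i^t\ge p$ participates with probability $p/p_i^t$, using an independent coin. This does not increase the conditional expectation just described. The following values of $\omega$ are valid:

- *At most one agent per round*, as with Poisson clocks: $\omega=1$.
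- *Independent agents, or a uniform subset of fixed size*: $\omega=1+p(d_{\max}-1)$.
- *Any scheme*: $\omega=d_{\max}$.

Let $\ell_i(u)=h_i(u)-h_i(x^\star)-\langle y_i^\star,u-x^\star\rangle$. We measure the private state of agent $i$ by

$$S_i=(1+\eta)\Big(U_i(u_i)+\tfrac{\gamma_i}2\|w_i-w_i^\star\|^2\Big),\qquad U_i(u)=\tfrac1\eta\ell_i(u)-\gamma_i\|\nabla\ell_i(u)\|^2.\tag{19}$$

Let $S_i^+$ be its value at $(u_i^+,w_i^+)$, averaged over the coin. Both schemes obey the same inequality.

**Lemma 2.** *Under Assumptions 1–2, $S_i\ge0$, and every gradient update and every accepted Newton update satisfies*

$$S_i^+\le(1-\tau)S_i+\langle\hat z_i-z^\star,G_i-G_i^\star\rangle-\frac{4m_f}9\|\hat z_i-z^\star\|^2-\frac{\|G_i-G_i^\star\|^2}{8M_f}.\tag{20}$$

*Proof*: In the Appendix.

For the network, let $s=\hat z-z^t$, let $e^t=\hat\alpha^t-\alpha^t$ be the unpublished part of the multipliers, and set

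$$Q=\|s\|_D^2+\sum_{i,j}\pi_{ij}\|\hat z_i-z_j^t\|^2.\tag{21}$$

**Lemma 3.** *We have $\|s\|^2\le Q/2$ and $\|B\hat z\|^2\le\|\hat z\|_L^2\le Q$. Under Assumption 3,*

$$\mathbb E^t\zeta=p(Ds-L\hat z),\qquad \mathbb E^t\chi=pB\hat z,\tag{22a}$$

$$\mathbb E^t\langle z^t-z^\star,\zeta\rangle=p\big(\langle\hat z-z^\star,Ds\rangle-\tfrac12Q\big),\tag{22b}$$

$$\mathbb E^t\|\zeta\|^2\le2pQ,\qquad \mathbb E^t\|\chi\|^2\le10pQ,\tag{22c}$$

$$\mathbb E^t\|e^{t+1}\|^2\le(1-\tfrac p2)\|e^t\|^2+18pQ.\tag{22d}$$

*Proof*: In the Appendix.

By (5), the kernel of $B$ is the consensus subspace. Since $\sum_iG_i^\star=0$, there is a unique $\alpha^\star$ in the range of $B$ with $B^\top\alpha^\star=-100\gamma G^\star$. Random updates take $\hat\alpha^t$ out of that range, so we track only the projection $a^t=BB^\dagger(\hat\alpha^t-\alpha^\star)$. Define

$$\begin{aligned}W^t&=200\|z^t-z^\star\|^2+\tfrac12\|a^t\|^2+\tfrac12\|e^t\|^2+100\gamma\textstyle\sum_iS_i^t,\\ V^t&=W^t+\tfrac{2\eta}5\langle z^t-z^\star,B^\dagger a^t\rangle.\end{aligned}\tag{23}$$

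Primal-dual cross terms of this kind are familiar from continuous-time analyses such as [24].

**Theorem 1.** *Let Assumptions 1–3 hold. For any choice of updating schemes, the iterates of Algorithm 1 satisfy $0.94\,W^t\le V^t\le1.06\,W^t$ and*

$$\mathbb E^t[V^{t+1}]\le\Big(1-\frac{p\,\eta}{1100}\Big)V^t,\qquad \eta=\min\Bigg\{\frac1{20},\sqrt{\frac{\lambda_2}{\omega\kappa}}\Bigg\}.\tag{24}$$

*In particular, $\mathbb E\sum_i\|x_i^t-x^\star\|^2\le\frac1{188}\big(1-\frac{p\eta}{1100}\big)^tV^0$.*

*Proof*: In the Appendix.

**Corollary 1.** *Let $R_0^2=m\|x^\star\|^2+M_f^{-2}\sum_i\|\nabla f_i(x^\star)\|^2$ and $\varepsilon\in(0,\frac12]$. In the setting of Theorem 1, $\mathbb E\sum_i\|x_i^t-x^\star\|^2\le\varepsilon R_0^2$ after*

$$O\Big(\frac1p\Big(1+\sqrt{\frac{\omega\kappa}{\lambda_2}}\Big)\log\frac\kappa\varepsilon\Big)$$

*rounds, where the implied constant is absolute.*

**Corollary 2.** *In the setting of Theorem 1, if $\nabla^2f_i$ is Lipschitz, then almost surely agent $i$ rejects only finitely many Newton steps (14). If $f_i$ is quadratic, it rejects none.*

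*Proofs*: In the Appendix.

We turn to lower bounds. In a *span method*, each agent holds a subspace of $\mathbb R^d$, initially $\{0\}$, that contains its estimate $x_i^t$. An active agent may enlarge its subspace by finitely many vectors of the form

$$\nabla f_i(x),\quad \nabla^2f_i(x)y,\quad (\nabla^2f_i(x)+sI)^{-1}y,\quad \mathbf{prox}_{sf_i}(x),\quad \mathbf{prox}_{sg}(x),$$

where $x,y$ lie in its current subspace and $s$ is any admissible scalar. At the end of the round, its whole subspace is added to those of its neighbors. HIPPO and HARP are span methods.

**Theorem 2.** *Let $\kappa\ge2$. In each case below and for every $t$, there is a quadratic instance of (1) with $d=4t+2$ and $x^\star\ne0$, satisfying Assumptions 1–2, on which every span method obeys*

$$\mathbb E\|x_i^t-x^\star\|^2\ge\tfrac1{128}\big(1-p\min\{1,\varrho\}\big)^t\|x^\star\|^2\qquad\text{for all }i.\tag{25}$$

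*(a) Take any graph and activation scheme. Suppose that some set of $n\le m/2$ agents has, in each round, conditional probability $p$ of containing an active agent. Then (25) holds with $g=0$ and $\varrho=8\sqrt{m/(n\kappa)}$.*

*(b) For every integer $\omega\ge1$ and every $\nu_0>0$, there is a graph with $\nu_0/4\le\lambda_2/\omega\le\nu_0$ that has the following property. For each $p\in(0,\omega/m]$, some scheme satisfying Assumption 3 gives (25) with $g=0$ and $\varrho=11\sqrt{\lambda_2/(\omega\kappa)}$.*

*(c) Take any graph. If only one agent may access $g$, and it is active with conditional probability $p$ in each round, then (25) holds with $\varrho=12/\sqrt\kappa$.*

*Proof*: In the Appendix.

*Remark 2:* By (b), the dependence of (24) on $(p,\lambda_2,\omega,\kappa)$ is optimal among span methods, up to a constant. In particular, Newton steps cannot improve its order in the worst case. By (a), the joint law of the activations must enter any bound as strong as (24). Indeed, if all agents wake up together with probability $p$, then taking $n=\lfloor m/2\rfloor$ limits the rate to $14p/\sqrt\kappa$. A guarantee that depends on the activations only through $p$, as in [1], is subject to this limit on every graph. Theorem 1 exceeds it when $\lambda_2/\omega$ and $\kappa$ are large.

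*Remark 3:* Theorem 1 does not need the Lipschitz Hessians assumed in [1], but HARP asks more of the agents in three respects. First, every agent evaluates the proximal map of $g$. By (c), this task cannot be left to one agent if the limit $p/\sqrt\kappa$ is to be passed. Second, the agents must know $m_f$, $M_f$, $\omega$ and $\lambda_2$, and under unequal activation probabilities each must know its own ratio $p/p_i^t$. A positive lower bound may replace $\lambda_2$ in (8) and (24). Third, buffers accumulate the received vectors instead of keeping only the latest one. As in the analysis of [1], messages are neither lost nor delayed.

## V. EXAMPLES

We compare guarantees only and report no numerical experiments. The constant in (24) has not been optimized.

*Equal Poisson clocks.* Here $p=1/m$ and $\omega=1$, and each round consists of one local update and one broadcast. The table gives the order of the number of rounds, without logarithms. The middle column is the accelerated synchronous bound [2], [3] for the gossip matrix $\widehat L$, divided by $p$.

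| Graph | Stated in [1], at best | Synchronous bound divided by $p$ | Corollary 1 |
|---|---|---|---|
| Hypercube | $m\sqrt{m\,d_{\max}\kappa}$ | $m\sqrt{d_{\max}\kappa}$ | $m\sqrt\kappa$ |
| $\Delta$-regular, $\lambda_2=\Theta(\Delta)$ | $m\sqrt{m\Delta\kappa}$ | $m\sqrt\kappa$ | $m+m\sqrt{\kappa/\Delta}$ |
| $\lambda_2=\Theta(m)$ | $m^2\sqrt\kappa$ | $m\sqrt\kappa$ | $m+\sqrt{m\kappa}$ |

The last row covers balanced complete bipartite graphs. With high probability it also covers random graphs with a fixed edge probability, the model used in the experiments of [1]. In this row HARP matches the centralized complexity of [8]–[10].

*Stragglers.* Let $\lambda_2=\Theta(m)$, and let the clocks have arbitrary rates, with $p=\min_ip_i$. The rate of HARP is of order $p\min\{1,\sqrt{m/\kappa}\}$. By Theorem 2(a) with $n=1$, this is optimal among span methods for each such graph and each set of clock rates.

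*Synchronous operation.* With $p=1$ and $\omega=d_{\max}\le\lambda_{\max}$, Corollary 1 recovers the bound $\sqrt{\kappa\lambda_{\max}/\lambda_2}$, with hybrid updates and a nonsmooth $g$.

These comparisons count a broadcast as one transmission. We claim no improvement over pairwise gossip [4]–[6] when every link is charged separately. We also do not claim optimality on every individual graph. For expanders with $1\ll\Delta\ll m$, a gap remains between Theorems 1 and 2(a).

## APPENDIX

***Proof of Lemma 1*:** Testing $\widehat L$ on the centered indicator of vertex $i$ gives $\lambda_2\le\frac m{m-1}|\mathcal N_i|\le|\mathcal N_i|+1$. Since $\omega\ge1$, it follows that $\delta_i\ge\nu$. Hence

$$16\gamma_iM_f\eta=\eta^2\kappa/\delta_i\le\nu/\delta_i\le1.$$

The inclusion $v\in\partial R(\theta)$ is the optimality condition of the proximal step. By (9) and the definition of $\xi$,

$$\theta+\beta v=r+\gamma_iw_i-2\gamma_iv,\qquad \xi+\beta v=r-\gamma_iw_i-2\gamma_iy.$$

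The average and the difference of these equations give (11). ∎

***Proof of Lemma 2*:** We drop the index $i$, except in $\gamma_i$. A tilde denotes the deviation from the corresponding value in (4), where $\theta,\xi,u,x$ are compared with $x^\star$. Note that $\nabla\ell=\nabla h-y^\star$, $\tilde G=\tilde v+\tilde y$ and $\tilde w^+=\tilde v-\tilde y$.

Since $\ell$ is convex with an $M_f$-Lipschitz gradient, [25, Theorem 2.1.5] gives

$$\langle\nabla\ell(x),x-x'\rangle\ge\ell(x)-\ell(x')+\tfrac1{2M_f}\|\nabla\ell(x)-\nabla\ell(x')\|^2\quad\text{for all }x,x'.\tag{26}$$

Taking $x=x^\star$ shows that $\|\nabla\ell\|^2\le2M_f\ell$. By Lemma 1 we then have $0\le\eta U\le\ell$, and so $S\ge0$.

Part (i): Let $U^+$ be $U(u^+)$ averaged over the coin. We show that both schemes satisfy

$$\langle\tilde\xi,\tilde y\rangle\ge(1+\eta)U^+-U(u)+\beta\|\tilde y\|^2-\frac{\|\theta-\xi\|^2}{16\gamma_i}.\tag{27}$$

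For a gradient update, put $y_u=\nabla h(u)$. Since $1/\tau=1+1/\eta$, (13) gives

$$\xi=u^++\tfrac1\eta(u^+-u)-2\gamma_i(y-y_u).$$

We pair each term with $\tilde y=\nabla\ell(u^+)$, using (26) for the first two:

$$\begin{aligned}\langle\tilde u^+,\tilde y\rangle&\ge\ell(u^+)+\tfrac1{2M_f}\|\tilde y\|^2,\\ \tfrac1\eta\langle u^+-u,\tilde y\rangle&\ge\tfrac1\eta\big(\ell(u^+)-\ell(u)\big)+\tfrac1{2M_f\eta}\|y-y_u\|^2,\\ -2\gamma_i\langle y-y_u,\tilde y\rangle&=-\gamma_i\big(\|\tilde y\|^2-\|\tilde y_u\|^2+\|y-y_u\|^2\big).\end{aligned}$$

Adding these relations, and using $\gamma_i\le1/(2M_f\eta)$ and $\ell(u^+)\ge\eta U^+$, proves (27).

For an accepted Newton update, (26) and Young's inequality give

$$\langle\tilde\xi,\tilde y\rangle=\langle\tilde x,\tilde y\rangle-\langle x-\xi,\tilde y\rangle\ge\ell(x)+\tfrac1{4M_f}\|\tilde y\|^2-M_f\|x-\xi\|^2.$$

The coin gives $(1+\eta)U^+=U(u)+\eta U(x)\le U(u)+\ell(x)$. Together with (15), this proves (27).

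Part (ii): The first identity of (11) yields

$$\langle\hat z-z^\star,\tilde G\rangle=\langle\tilde\theta,\tilde v\rangle+\langle\tilde\xi,\tilde y\rangle-\tfrac12\langle\theta-\xi,\tilde w^+\rangle+\beta\langle\tilde v,\tilde v+\tilde y\rangle.$$

Strong convexity of $R$ gives $\langle\tilde\theta,\tilde v\rangle\ge m_f\|\tilde\theta\|^2$. The second identity of (11) gives

$$-\tfrac12\langle\theta-\xi,\tilde w^+\rangle=\tfrac{\gamma_i}2\big(\|\tilde w^+\|^2-\|\tilde w\|^2\big)+\frac{\|\theta-\xi\|^2}{8\gamma_i}.$$

After inserting (27), the terms carrying $\beta$ add up to

$$\begin{aligned}\beta\big(\|\tilde y\|^2+\langle\tilde v,\tilde y\rangle+\|\tilde v\|^2\big)&=\tfrac{3\beta}4\|\tilde G\|^2+\tfrac\beta4\|\tilde w^+\|^2\\&\ge\tfrac\beta2\|\tilde G\|^2+\tfrac\beta4\|\tilde v\|^2+\tfrac{\eta\gamma_i}2\|\tilde w^+\|^2.\end{aligned}$$

Here we used $\|\tilde v\|^2\le\frac12(\|\tilde G\|^2+\|\tilde w^+\|^2)$ and $\eta\gamma_i/2\le\beta/8$, the latter from Lemma 1. Therefore

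$$\langle\hat z-z^\star,\tilde G\rangle\ge S^+-\frac S{1+\eta}+\frac{\|\tilde G\|^2}{8M_f}+E,\qquad E=m_f\|\tilde\theta\|^2+\tfrac\beta4\|\tilde v\|^2+\frac{\|\theta-\xi\|^2}{16\gamma_i}.$$

Finally, $\hat z-z^\star=\tilde\theta+\beta\tilde v-\frac12(\theta-\xi)$, so the Cauchy–Schwarz inequality gives

$$\|\hat z-z^\star\|^2\le\Big(\frac1{m_f}+4\beta+4\gamma_i\Big)E\le\frac9{4m_f}E.$$

Since $1/(1+\eta)=1-\tau$, this proves (20). ∎

***Proof of Lemma 3*:** We omit the superscript $t$. The bound $\|s\|^2\le Q/2$ follows from $\delta_i\ge1$ and $\pi_{ii}=1$. By (5),

$$\|B\hat z\|^2\le\|\hat z\|_L^2=\tfrac12\sum_{i,j}\pi_{ij}\|\hat z_i-\hat z_j\|^2\le\sum_{i,j}\pi_{ij}\big(\|\hat z_i-z_j\|^2+\|s_j\|^2\big)=Q.$$

Equation (22a) follows from $\mathbb E^tX_i=p$ and $\hat z_i-z_j=(\hat z_i-\hat z_j)+s_j$.

For (22b), polarization and the symmetry of $\pi$ give

$$2\sum_{i,j}\pi_{ij}\langle z_j-z^\star,\hat z_i-z_j\rangle=\|\hat z-z^\star\|_D^2-\|z-z^\star\|_D^2-\sum_{i,j}\pi_{ij}\|\hat z_i-z_j\|^2.$$

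The right side equals $2\langle\hat z-z^\star,Ds\rangle-Q$, as required.

For (22c), the Cauchy–Schwarz inequality gives

$$\|\zeta_j\|^2\le2X_j\|s_j\|^2+\frac2{\omega^2}\Big(\sum_{k\in\mathcal N_j}X_k\Big)\sum_{i\in\mathcal N_j}X_i\|\hat z_i-z_j\|^2.$$

By (18), $\mathbb E^t\|\zeta_j\|^2\le2p\sum_i\pi_{ij}\|\hat z_i-z_j\|^2$. Summing over $j$ gives the first bound.

Comparing diagonal blocks in (5) shows that the numbers $b_k^2$ over the dual edges at $j$ sum to at most $\delta_j$. Summing over dual edges $k=(j,i)$, we obtain

$$\sum_kb_k^2\|s_j\|^2\le Q,\qquad \sum_kb_k^2\|\hat z_i-z_j\|^2\le2\|B\hat z\|^2+2Q\le4Q.$$

Hence $\mathbb E^t\|\chi\|^2\le2p(Q+4Q)=10pQ$.

For (22d), note that $e_k^{t+1}=(1-X_j)e_k+\chi_k$ and $X_j(1-X_j)=0$. Thus

$$\begin{aligned}\|e_k^{t+1}\|^2&=(1-X_j)\|e_k\|^2-2(1-X_j)X_ib_k\langle e_k,\hat z_i-z_j\rangle+\|\chi_k\|^2\\&\le\big(1-X_j+\tfrac12X_i\big)\|e_k\|^2+2X_ib_k^2\|\hat z_i-z_j\|^2+\|\chi_k\|^2.\end{aligned}$$

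Taking expectations and summing gives the bound $(1-\frac p2)\|e\|^2+8pQ+10pQ$. ∎

***Proof of Theorem 1*:** For a process $Y$, write $\mathcal DY=(\mathbb E^tY^{t+1}-Y^t)/p$. We omit the superscript $t$ and put

$$\tilde z=z-z^\star,\quad \check z=\hat z-z^\star,\quad \psi=100\gamma(G-G^\star),\quad S=\textstyle\sum_iS_i,\quad K=400\langle\tilde z,B^\dagger a\rangle.$$

Then $V=W+\frac\eta{1000}K$. By (5), $\|B^\dagger\|\le3/\sqrt\nu$ and $\|B^\dagger a\|_L\le3\|a\|$. Since $\eta\le\sqrt\nu$,

$$|V-W|\le1.2\|\tilde z\|\|a\|\le0.06\big(200\|\tilde z\|^2+\tfrac12\|a\|^2\big)\le0.06\,W.$$

By (9)–(10), $Ds=-\gamma(G+\phi)$. Also $B^\top(\alpha-\alpha^\star)=B^\top(a-e)$. Consequently,

$$100Ds=-\psi-B^\top(a-e).\tag{28}$$

Part (i): We bound $\mathcal DW$. Note that $a^{t+1}=a+BB^\dagger\chi$ and $B\check z=B\hat z$. Lemma 3 and (28) give

$$\begin{aligned}\mathcal D\big(200\|\tilde z\|^2\big)&\le100\langle\check z,Ds\rangle-50Q+25Q=-\langle\check z,\psi\rangle-\langle B\hat z,a-e\rangle-25Q,\\ \mathcal D\big(\tfrac12\|a\|^2\big)&\le\langle a,B\hat z\rangle+5Q,\\ \mathcal D\big(\tfrac12\|e\|^2\big)&\le-\tfrac14\|e\|^2+9Q.\end{aligned}$$

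Inactive agents keep $(u_i,w_i)$, so $\mathcal DS_i=S_i^+-S_i$. We have $\gamma m_f=\eta/16$ and $800\gamma M_f=50\eta\kappa\le50\nu/\eta$. Lemma 2 therefore gives

$$\mathcal D(100\gamma S)\le\langle\check z,\psi\rangle-100\gamma\tau S-\tfrac{25}9\eta\|\check z\|^2-\frac\eta{50\nu}\|\psi\|^2.$$

In the sum of these four inequalities, the only inner product left is $\langle B\hat z,e\rangle\le\frac18\|e\|^2+2Q$. Moreover, $\eta\|\tilde z\|^2\le2\eta\|\check z\|^2+2\eta\|s\|^2\le2\eta\|\check z\|^2+Q/20$. We conclude that

$$\mathcal DW\le-\eta\|\tilde z\|^2-\tfrac79\eta\|\check z\|^2-\tfrac18\|e\|^2-100\gamma\tau S-\frac\eta{50\nu}\|\psi\|^2-8.9\,Q.\tag{29}$$

Part (ii): The cross term supplies the missing decay of $a$. Since $B^\dagger a^{t+1}=B^\dagger a+B^\dagger\chi$,

$$K^{t+1}-K=100\langle\zeta,B^\dagger a\rangle+400\langle\tilde z,B^\dagger\chi\rangle+100\langle\zeta,B^\dagger\chi\rangle.$$

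By (22a), (28) and $BB^\dagger a=a$, the contribution of the first term to $\mathcal DK$ is

$$\begin{aligned}&-\|a\|^2+\langle e,a\rangle-\langle\psi,B^\dagger a\rangle-100\langle L\hat z,B^\dagger a\rangle\\&\qquad\le-\|a\|^2+\|a\|\Big(\|e\|+\frac{3\|\psi\|}{\sqrt\nu}+300\sqrt Q\Big)\\&\qquad\le-\tfrac12\|a\|^2+\tfrac32\Big(\|e\|^2+\frac{9\|\psi\|^2}\nu+90000\,Q\Big).\end{aligned}$$

The second term contributes $400\langle\tilde z,B^\dagger B\check z\rangle\le200(\|\tilde z\|^2+\|\check z\|^2)$, because $B^\dagger B$ is an orthogonal projector. By (22c) and the Cauchy–Schwarz inequality, the third contributes at most $300\sqrt{20}\,Q/\sqrt\nu\le1342\,Q/\sqrt\nu$. Using $\eta\le1/20$ and $\eta\le\sqrt\nu$, we obtain

$$\frac\eta{1000}\mathcal DK\le-\frac\eta{2000}\|a\|^2+\frac{\|e\|^2}{10^4}+\frac{0.0135\,\eta}\nu\|\psi\|^2+\frac\eta5\big(\|\tilde z\|^2+\|\check z\|^2\big)+8.1\,Q.\tag{30}$$

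Part (iii): In the sum of (29) and (30), the coefficients of $Q$, $\|\psi\|^2$ and $\|\check z\|^2$ are negative. Dropping these terms and using $\tau\ge\eta/2$ gives

$$\mathcal DV\le-\tfrac45\eta\|\tilde z\|^2-\frac\eta{2000}\|a\|^2-\tfrac1{10}\|e\|^2-100\gamma\tau S\le-\frac\eta{1000}W\le-\frac\eta{1100}V.$$

This is (24). The last claim follows from $V\ge188\|\tilde z\|^2$ and $\|x_i-x^\star\|\le\|z_i-z^\star\|$. ∎

***Proof of Corollary 1*:** It suffices to show that $V^0=O(\kappa R_0^2)$. Put $Y^2=\sum_i\|y_i^\star\|^2\le2M_f^2R_0^2$. By (4),

$$m\|v^\star\|^2\le Y^2,\qquad \|G^\star\|^2\le Y^2,\qquad \|w^\star\|^2\le4Y^2.$$

At the zero initialization, $e^0=0$ and $\|z^0-z^\star\|^2\le2m\|x^\star\|^2+2\beta^2Y^2$. Further,

$$\|a^0\|=\|\alpha^\star\|\le\frac{300\gamma Y}{\sqrt\nu}\le\frac{19Y}{\sqrt{m_fM_f}},\qquad \gamma U_i(0)\le\frac\kappa{32}\|x^\star\|^2,\qquad \gamma\gamma_i\le\frac1{256m_fM_f}.$$

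Every term of $W^0$ is therefore $O(\kappa R_0^2)$. ∎

***Proof of Corollary 2*:** Let $L_f$ be a Lipschitz constant of $\nabla^2f_i$, and put $\rho=\theta+2\gamma_i\nabla h_i(\theta)-c$. By (14), $\|x-\theta\|\le\|\rho\|$ and

$$x-\xi=2\gamma_i\big(\nabla h_i(x)-\nabla h_i(\theta)-\nabla^2h_i(\theta)(x-\theta)\big).$$

Thus $\|x-\xi\|\le\gamma_iL_f\|x-\theta\|^2$. Since $\|\theta-\xi\|\ge\|x-\theta\|-\|x-\xi\|$, the test (15) holds whenever

$$\gamma_iL_f\big(1+4\sqrt{\gamma_iM_f}\big)\|\rho\|\le1.$$

This condition always holds if $L_f=0$. In general, Theorem 1 gives $\sum_t\mathbb EW^t<\infty$, so $W^t\to0$ almost surely. Then $z_i\to z^\star$, $w_i\to w_i^\star$ and $\phi_i\to-G_i^\star$. By continuity of (9), $\theta\to x^\star$ and $c\to x^\star+2\gamma_iy_i^\star$. Hence $\rho\to0$. ∎

***Proof of Theorem 2*:** We split Nesterov's chain [25] between two groups of agents, as in [2], [26], and use a boundary term as in [8]. In the construction below, subscripts on $x$ index coordinates.

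Given $n$, let $q\in(0,1)$ solve $(1-q)^2/q=2m/(n(\kappa-1))$. Since $\kappa\ge2$, for every $s>0$ we have

$$1-q^s\le s\log\frac1q\le s\,\frac{1-q}{\sqrt q}\le2s\sqrt{\frac m{n\kappa}}.\tag{31}$$

With the convention $x_0=1$ and sums over $0\le k<d$, define

$$\Phi_0(x)=\tfrac12\sum_{k\text{ even}}(x_k-x_{k+1})^2+\tfrac{1-q}2x_d^2,\qquad \Phi_1(x)=\tfrac12\sum_{k\text{ odd}}(x_k-x_{k+1})^2.$$

As $d$ is even, both Hessians are block diagonal with eigenvalues in $[0,2]$. Take disjoint sets $\mathcal A_0,\mathcal A_1$ of $n$ agents each. Every agent receives $\frac{m_f}2\|x\|^2$, and those in $\mathcal A_r$ also receive $\frac{M_f-m_f}2\Phi_r$. Assumption 1 holds. With $g=0$, substitution in the optimality conditions shows that $x_k^\star=q^k$.

Let $\mathcal S_N$ be the span of the first $N$ coordinate vectors. Local operations preserve $\mathcal S_N$ for odd $N$ in $\mathcal A_0$, for even $N$ in $\mathcal A_1$, and for all $N$ elsewhere. If $x\in\mathcal S_N$ and $N\le d/2$, then

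$$\|x-x^\star\|^2\ge q^{2N}\,\frac{1-q^{2(d-N)}}{1-q^{2d}}\,\|x^\star\|^2\ge\tfrac12q^{2N}\|x^\star\|^2.\tag{32}$$

Part (a): Let $\mathcal A_0$ be the given set. Let $T$ count the rounds, among the first $t$, in which it contains an active agent. Then $T$ is binomial with parameters $(t,p)$. By induction on the rounds, all subspaces lie in $\mathcal S_{2T}$. Since $\mathbb Eq^{4T}=(1-p(1-q^4))^t$, the claim follows from (31)–(32).

Part (b): Take a base graph $H$ on $J$ vertices. Replace each vertex by a clique of $\omega$ agents, and join two cliques completely when their vertices are adjacent. In each round, independently, activate at most one whole clique, each with probability $p\le1/J=\omega/m$. Assumption 3 holds.

Vectors that are constant on cliques give the Laplacian eigenvalues of $H$, multiplied by $\omega$. Vectors of sum zero supported on the clique of a vertex $v$ give the eigenvalue $\omega(\deg_Hv+1)\ge\omega\lambda_2(H)$. Hence $\nu=\lambda_2(H)$.

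If $\nu_0\ge2$, let $H$ be complete with $J=\lfloor\nu_0\rfloor$. Then $\nu=J=m/\omega$, and part (a), applied to one clique, proves the claim.

If $\nu_0<2$, let $H$ be a path with $J=3k$ vertices, so that $\nu=4\sin^2(\pi/(6k))\ge4/(9k^2)$. These values start at 1 and decrease to 0, with consecutive ratios at most 4. We may therefore choose $k$ with $\nu\in[\nu_0/4,\nu_0]$. Let $\mathcal A_0$ consist of the first $k$ cliques and $\mathcal A_1$ of the last $k$. Then $m/n=3$ and $q+1/q\le8$, so $q\ge1/8$.

Place a marker on clique $k$, and let it travel back and forth between cliques $k$ and $2k+1$. It moves one step whenever the clique it occupies is active. Its number of moves $T$ in $t$ rounds is binomial with parameters $(t,p)$. Let $N=1+\lfloor T/(k+1)\rfloor$ be the index of its current trip. We claim that all subspaces lie in $\mathcal S_N$, and that those of cliques strictly ahead of the marker lie in $\mathcal S_{N-1}$.

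This holds initially. During a trip, the destination group is entirely ahead of the marker and preserves $\mathcal S_{N-1}$. No part of the origin group is ahead, and that group preserves $\mathcal S_N$. Local operations therefore maintain the claim. A message from outside the region ahead can enter it only from the marker's clique. It then reaches only the next clique, to which the marker moves. When a trip ends, $N$ increases by one and the direction reverses, so the claim persists.

By (32), the expected squared error is at least

$$\tfrac12q^2\big(1-p(1-q^{2/(k+1)})\big)^t\|x^\star\|^2.$$

By (31), $1-q^{2/(k+1)}\le4\sqrt3/(k\sqrt\kappa)\le11\sqrt{\nu/\kappa}$. Since $q^2/2\ge1/128$, this proves (b).

Part (c): Let $l$ be the agent with access to $g$, and take $n=m-1$. Put all other agents in $\mathcal A_1$, and set $f_l=\frac{m_f}2\|\cdot\|^2$ and $g=\frac{n(M_f-m_f)}2\Phi_0$. The total objective has the same form as before, so $x_k^\star=q^k$. The argument of part (a) applies with $\{l\}$ in place of $\mathcal A_0$. It gives (25) with $\varrho=8\sqrt{m/((m-1)\kappa)}\le12/\sqrt\kappa$. ∎
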